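# Tensor Envelope Discriminant Analysis without Tensor Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tensor envelopes are meant to allow root-$n$ discriminant analysis for tensors with far more entries than there are observations. The existing high-dimensional theory assumes a tensor normal predictor. We determine what is possible when the entries may depend on each other arbitrarily, the covariance need not be separable, and linear combinations of the entries have tails of order $\exp(-ct^\alpha)$, $1\le\alpha\le2$. For a $p_1\times\cdots\times p_M$ predictor with envelope dimensions $u_m$, the minimax squared error for the discriminant coefficients is of order
$$
\min\Big[1,\ \frac1n\Big\{\prod_m u_m+\max_m\Big(1+\frac{p_m}{p_{-m}}\Big)\min(p_m,p_{-m})^{2/\alpha-1}\Big\}\Big],\qquad p_{-m}=\prod_{l\ne m}p_l,
$$
under a mild sample size condition. The minimax excess classification error has the same order when the material part is normal and the class means are separated. One spectral estimator attains these rates without knowing $\alpha$. For tensors with comparable sides, root-$n$ estimation therefore extends to all sub-Gaussian errors and is impossible for every $\alpha<2$.

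**Key words and phrases:** Dimension reduction; Matrix concentration; Minimax rate; Tensor envelope.

## 1. Introduction

Classifying images, sensor arrays or longitudinal measurements requires structural assumptions, because these tensors have many entries. Pan et al. (2019) assume sparse discriminant coefficients. Chen et al. (2024) assume low Tucker ranks $u_m$, and the squared error is then governed by $(\prod_m u_m+\sum_m p_mu_m)/n$. Envelopes (Cook et al. 2010, Li & Zhang 2017) additionally tie the coefficients to eigenspaces of the covariance.

The closest work to ours is the discriminant analysis with tensor envelope (DATE) of Wang, Wang & Zhang (2024), hereafter WWZ. Their estimator DATE-D uses the envelope scores of Zhang, Deng & Mai (2023). Their Theorem 4 states the rate $n^{-1/2}\{1+\max_m(p_m/p_{-m})^{1/2}\}$ for both the coefficients and the classification error. The underlying principle is that one normal tensor supplies $p_{-m}$ effective observations on the mode-$m$ covariance. Sharp versions of this principle for normal data are due to Franks et al. (2026) and He & Cheng (2026).

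Less is known without normality. WWZ treat non-normal data in fixed dimension. Llosa-Vite & Maitra (2022) develop methods for elliptical tensors, and Zhang, Shen & Kong (2023) estimate bandable covariances of sub-Gaussian matrices. These results do not determine the envelope rate under general dependence.

We improve Theorem 4 of WWZ in three ways.

1. We remove normality and separability from the estimation theory. The coefficient bound also allows growing envelope dimensions and needs no signal strength assumption.
2. For separated classes, we bound the excess classification error by the square of the estimation rate.
3. We prove matching lower bounds for every tail index $\alpha\in[1,2]$. They show that sub-Gaussianity is the exact threshold for a dimension-free rate.

A different estimator is needed even for normal data, as Proposition 1 shows. Our main tool is a concentration inequality for mode covariance matrices, in which the logarithm of the dimension enters additively for sub-Gaussian data.

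Section 2 reviews DATE. Section 3 gives the model and estimator, Section 4 states the theory, and Section 5 discusses limitations. All proofs are in the Supplementary Materials after the references.

## 2. Background

### 2.1 Notation

We fix the order $M\ge2$ and the number of classes $K\ge2$, and take all $p_m\ge2$. Put $p=\prod_mp_m$, $p_{-m}=p/p_m$ and $\eta_m^2=p_m/p_{-m}$. The mode-$m$ matricization of a tensor $A$ is $A_{(m)}\in\mathbb R^{p_m\times p_{-m}}$, and $[\![A;C_1,\dots,C_M]\!]$ is the Tucker product.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L_t}=(\mathbb E|\xi|^t)^{1/t}$. Inequalities between symmetric matrices refer to the semidefinite order. Positive constants $c,C$ may depend on $K,M,\alpha$, the tuning constant $\tau$ and the constants in the assumptions. They never depend on $n$, $p_m$ or $u_m$.

### 2.2 The DATE Model

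In the DATE model, $X$ given $Y=k$ is normal with mean $\mu_k$ and covariance $\Sigma_M\otimes\cdots\otimes\Sigma_1$. The mode-$m$ envelope is the smallest reducing subspace of $\Sigma_m$ containing the columns of every $(\mu_k-\mu_1)_{(m)}$. DATE-D keeps the $u_m$ eigenvectors $v$ of the pooled mode-$m$ sample covariance with the largest scores $v^T\widehat U_mv$. Here $\widehat U_m$ is the sample version of
$$
U_m=p_{-m}^{-1}\sum_k\pi_k(\mu_k-\bar\mu)_{(m)}(\mu_k-\bar\mu)_{(m)}^T,
$$
where $\pi_k=\Pr(Y=k)$ and $\bar\mu=\sum_k\pi_k\mu_k$.

Assumption (A2) of WWZ bounds the nonzero eigenvalues of $U_m$ from below, and their (A3) bounds $\|\mu_k-\bar\mu\|_F$ from above. The latter gives $\operatorname{tr}U_m\le C/p_{-m}$, so the two assumptions as stated force all dimensions to be bounded. The natural repair is to omit the factor $p_{-m}^{-1}$ in (A2). DATE-D can then fail, because its scores favor directions of large noise variance.

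**Proposition 1.** *Let $K=M=2$, $p_1=p_2=d$, $\Sigma_1=\Sigma_2=I-e_1e_1^T/2$ and $\mu_2-\mu_1=e_1e_1^T$, with $n/2$ normal observations per class. If $d/n\to\infty$, the unit vector $\widehat v$ selected by DATE-D with $u_1=1$ satisfies $\widehat v^Te_1\to0$ in probability.*

## 3. Discriminant Analysis with Non-normal Tensors

### 3.1 The Model

We observe $n$ independent copies $(X^i,Y^i)$ of $(X,Y)$. Suppose that $\operatorname{vec}(X)$ has the same covariance $\Sigma$ in every class. Define
$$
E=X-\mu_Y,\qquad \operatorname{vec}(B_k)=\Sigma^{-1}\operatorname{vec}(\mu_k-\mu_1),\qquad \Psi_m=p_{-m}^{-1}\,\mathbb E\{E_{(m)}E_{(m)}^T\}.
$$
If $\Sigma$ is separable, then $\Psi_m$ is a multiple of $\Sigma_m$. Our basic assumptions are as follows.

- **(B1)** We have $\pi_k\ge c_0$, $c_1I\le\Sigma\le c_2I$ and $\|\mu_k-\mu_l\|_F\le c_3$.
- **(B2)** Each $\Psi_m$ has a reducing subspace $\mathcal S_m$ of dimension at most $u_m$, where $1\le u_m\le p_m$, that contains the columns of every $(B_k)_{(m)}$. The eigenvalues of $\Psi_m$ on $\mathcal S_m$ are at distance at least $\delta$ from those on $\mathcal S_m^\perp$.
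- **(B3)** In every class, $\|\langle T,E\rangle\|_{L_t}\le Lt^{1/\alpha}\|T\|_F$ for all tensors $T$ and all $t\ge2$.

Assumptions (B1) and (B2) correspond to the envelope structure and assumptions (A1), (A3)–(A5) of WWZ. Assumption (B3) replaces normality. It means sub-Gaussian errors for $\alpha=2$ and sub-exponential errors for $\alpha=1$.

Let $P_m$ project onto $\mathcal S_m$, and put $\mathbb P(X)=[\![X;P_1,\dots,P_M]\!]$ and $\mathbb Q(X)=X-\mathbb P(X)$. The next two assumptions are used for classification, and the last for recovering the envelope.

- **(B4)** In each class, $\mathbb P(X)$ is normal and independent of $\mathbb Q(X)$. The law of $\mathbb Q(X)$ is the same in all classes.
- **(B5)** We have $\|\mu_k-\mu_l\|_F\ge c_4$ for $k\ne l$.
- **(B6)** We have $\dim\mathcal S_m=u_m$, and $\sum_k\|v^T(B_k)_{(m)}\|^2\ge c_5$ for every unit eigenvector $v\in\mathcal S_m$ of $\Psi_m$.

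Assumption (B4) imposes normality on at most $\prod_mu_m$ of the $p$ coordinates. It ensures that the Bayes rule maximizes
$$
f_k(X)=\log(\pi_k/\pi_1)+\langle B_k,X-(\mu_k+\mu_1)/2\rangle .
$$

### 3.2 Block-based Estimation

The eigengap allows us to discard most directions before looking at the means. Fix $\tau\in(0,\delta/2]$.

1. Among the first $\lfloor n/2\rfloor$ observations, form as many disjoint within-class pairs as possible, using only the labels. Let $Z_1,\dots,Z_N$ be the pair differences divided by $\sqrt2$. Set $\widehat\Psi_m=(Np_{-m})^{-1}\sum_j(Z_j)_{(m)}(Z_j)_{(m)}^T$.
2. Cut the ordered eigenvalues of $\widehat\Psi_m$ into blocks wherever two neighbors differ by more than $\tau$. Keep every block with at most $u_m$ eigenvalues, and collect the corresponding orthonormal eigenvectors in $V_m$. Put $V=V_M\otimes\cdots\otimes V_1$.
3. From the remaining $n'$ observations, compute the class proportions $\widehat\pi_k$, the class means $\bar X_k$, and the pooled covariance $\widehat S$ of $V^T\operatorname{vec}(X)$ with divisor $n'$. Set
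$$
\operatorname{vec}(\widehat B_k)=V\widehat S^{-1}V^T\operatorname{vec}(\bar X_k-\bar X_1).
$$
Classify by maximizing $\widehat f_k(X)=\log(\widehat\pi_k/\widehat\pi_1)+\langle\widehat B_k,X-(\bar X_k+\bar X_1)/2\rangle$.
4. Give a retained mode-$m$ block with projection $\widehat\Pi$ the score $\sum_k\|\widehat\Pi(\widehat B_k)_{(m)}\|_F^2$. Add these projections in decreasing order of score until the rank reaches $u_m$. Call the sum $\widehat P_m$.

If a step is undefined, its output is set to zero. Steps 1–3 need only upper bounds on the envelope dimensions.

## 4. Theory

### 4.1 Convergence Rates

Put $\gamma=2/\alpha-1\in[0,1]$ and $u=\prod_mu_m$, and define
$$
\kappa_m=(1+\eta_m^2)\min(p_m,p_{-m})^\gamma,\qquad \kappa=\max_m\kappa_m,
$$
$$
\nu_n=\min\{1,(u+\kappa)/n\},\qquad n_0=\log p+\max_m\eta_m^2(\log p_m)^\gamma .
$$
Let $\mathcal L=\min\{1,\max_k\|\widehat B_k-B_k\|_F^2\}$. Let $\widehat R$ be the classification error given the training data, and $R$ the Bayes error.

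**Theorem 1.** *Assume (B1)–(B3). There is a constant $C_0$ such that the following hold whenever $n\ge C_0n_0$.*

*(i) $\mathbb E\mathcal L\le C\nu_n$.*

*(ii) Under (B4), $\mathbb E\widehat R-R\le C\nu_n^{1/2}$. Under (B4) and (B5), $\mathbb E\widehat R-R\le C\nu_n$.*

*(iii) Under (B6), there is an event $\mathcal A$ with $\Pr(\mathcal A^c)\le C\nu_n$ such that $\mathbb E\{\|\widehat P_m-P_m\|_F^2\,1_{\mathcal A}\}\le C\kappa_m/n$ for every $m$.*

*For normal errors, the condition $n\ge C_0n_0$ can be omitted, and $\kappa_m$ can be replaced by $\eta_m^2$ in (iii).*

Take $\alpha=2$ and bounded $u_m$. Parts (i) and (iii) then give the estimation rates stated by WWZ, now for arbitrary sub-Gaussian errors. Under (B5), part (ii) replaces their classification rate $n^{-1/2}(1+\max_m\eta_m)$ by $n^{-1}(1+\max_m\eta_m^2)$.

### 4.2 Minimax Optimality

Let $\mathcal F$ be the class of distributions satisfying (B1)–(B5). In this subsection, $c_0,c_1,c_4,c_5,\delta$ are sufficiently small and $c_2,c_3,L$ are sufficiently large, depending only on $K$ and $M$.

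**Theorem 2.** *The following bounds hold for all dimensions, even if $\Sigma$ is required to be separable. The infima are over all procedures.*

*(i) $\inf\sup_{\mathcal F}\mathbb E\mathcal L\ge c\nu_n$ and $\inf\sup_{\mathcal F}(\mathbb E\widehat R-R)\ge c\nu_n$.*

*(ii) If $n\le c\log p$, both minimax risks are at least $c$.*

*(iii) Let $u=1$. For every estimator of $P_m$, some distribution in $\mathcal F$ satisfying (B6) has*
$$
\Pr\{\|\widehat P_m-P_m\|_F^2\ge c\min(1,\kappa_m/n)\}\ge1/2 .
$$

**Corollary 1.** *Both minimax risks in Theorem 2(i) are of order $\nu_n$ in each of these cases:*

- *$n\ge C_0n_0$;*
- *$\alpha=2$ and $n\ge2C_0\log p$;*
- *$\alpha<2$ and $p_{-m}\ge\log p_m$ for every $m$, with no condition on $n$.*

For a $d\times\cdots\times d$ tensor, the rate is
$$
\min\{1,(u+d^{2/\alpha-1})/n\},
$$
whatever the order $M$. It is free of $d$ exactly when $\alpha=2$. In that case a sample size of order $\log d$ is necessary and sufficient to attain it, whereas normal data need no such condition.

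At $\alpha=1$ we have $p_m\le\kappa_m\le2p_m$. For bounded $u_m$, the rate is then that of a low-rank model without envelope structure.

### 4.3 Concentration of Mode Covariances

The sample size condition in Theorem 1 comes from the following inequality.

**Theorem 3.** *Let $Z_1,\dots,Z_N$ be independent $d\times q$ random matrices with $\|\langle T,Z_i\rangle\|_{L_t}\le Lt^{1/\alpha}\|T\|_F$ for all $T$ and $t\ge2$. Put*
$$
\bar W=\frac1{Nq}\sum_iZ_iZ_i^T,\qquad \chi(r)=\Big(1+\frac rq\Big)\{\min(r,q)+\log2r\}^\gamma,\qquad J=\chi(d)+\log d .
$$
*Then*
$$
\|\bar W-\mathbb E\bar W\|\le C\big(\sqrt{J/N}+J/N\big)+\Xi,
$$
*where $\mathbb E\Xi^2\le C/N$ and $C$ depends only on $L$ and $\alpha$.*

For $\alpha=2$, $J=1+d/q+\log d$. The matrix Bernstein inequality (Tropp 2012) instead leads to the product $(1+d/q)\log d$. The main theorem of Youssef (2013) requires $N$ of order $d$.

The proof belongs to the family of potential arguments of Batson et al. (2012), Srivastava & Vershynin (2013) and Youssef (2013). Controlling compressions to all subspaces is an idea from the last two papers. We use the regularization viewpoint of Allen-Zhu et al. (2015), with a sum of Shannon and Tsallis entropies as used for bandits by Zimmert & Seldin (2020).

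## 5. Conclusion and Extensions

The dimension-free accuracy of tensor envelopes does not require normality, independent entries or a separable covariance. Over the tail classes (B3), it does require sub-Gaussianity. This is a worst-case statement, and particular heavy-tailed families may allow faster rates.

Some questions remain open. If $\alpha<2$ and one side is exponentially long, so that $p_{-m}<\log p_m$, we do not determine the rate for $\kappa\ll n\ll n_0$. The endpoints of this range differ by at most a factor $C(\log p)^\gamma$. Our estimator needs a lower bound on the eigengap. Our upper bounds are in expectation rather than with exponentially high probability, and their constants are not uniform as $\alpha\uparrow2$.

## References

Allen-Zhu, Z., Liao, Z. & Orecchia, L. (2015), 'Spectral sparsification and regret minimization beyond matrix multiplicative updates', *Proceedings of STOC*.

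Batson, J., Spielman, D. A. & Srivastava, N. (2012), 'Twice-Ramanujan sparsifiers', *SIAM Journal on Computing* **41**.

Cai, T. T. & Zhang, L. (2019), 'High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data', *Journal of the Royal Statistical Society, Series B* **81**.

Chen, E., Han, Y. & Li, J. (2024), 'High-dimensional tensor discriminant analysis with incomplete tensors', arXiv:2410.14783.

Chikuse, Y. (1990), 'The matrix angular central Gaussian distribution', *Journal of Multivariate Analysis* **33**.

Cook, R. D., Li, B. & Chiaromonte, F. (2010), 'Envelope models for parsimonious and efficient multivariate linear regression', *Statistica Sinica* **20**.

Franks, C., Oliveira, R., Ramachandran, A. & Walter, M. (2026), 'Near optimal sample complexity for matrix and tensor normal models via geodesic convexity', *Annals of Statistics* **54**.

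He, H. & Cheng, G. (2026), 'Tensor-normal maximum likelihood estimation at the operator-norm sample threshold', arXiv:2608.10488.

Kittaneh, F. & Manasrah, Y. (2010), 'Improved Young and Heinz inequalities for matrices', *Journal of Mathematical Analysis and Applications* **361**.

Li, L. & Zhang, X. (2017), 'Parsimonious tensor response regression', *Journal of the American Statistical Association* **112**.

Llosa-Vite, C. & Maitra, R. (2022), 'Elliptically-contoured tensor-variate distributions with application to improved image learning', preprint.

Oliveira, R. I. (2016), 'The lower tail of random quadratic forms with applications to ordinary least squares', *Probability Theory and Related Fields* **166**.

Pan, Y., Mai, Q. & Zhang, X. (2019), 'Covariate-adjusted tensor classification in high dimensions', *Journal of the American Statistical Association* **114**.

Srivastava, N. & Vershynin, R. (2013), 'Covariance estimation for distributions with 2+ε moments', *Annals of Probability* **41**.

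Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**.

Wang, N., Wang, W. & Zhang, X. (2024), 'Parsimonious tensor discriminant analysis', *Statistica Sinica* **34**, 157–180.

Youssef, P. (2013), 'Estimating the covariance of random matrices', arXiv:1301.6607.

Zhang, X., Deng, K. & Mai, Q. (2023), 'Envelopes and principal component regression', *Electronic Journal of Statistics* **17**.

Zhang, Y., Shen, W. & Kong, D. (2023), 'Covariance estimation for matrix-valued data', *Journal of the American Statistical Association* **118**.

Zimmert, J. & Seldin, Y. (2020), 'An optimal algorithm for adversarial bandits with arbitrary delays', *Proceedings of AISTATS*.

# Supplementary Materials

## S1. Proof of Theorem 3

Let $Z$ be any one of the $Z_i$, and put $W=ZZ^T/q$.

**Lemma S1.** *For every orthogonal projection $P$ of rank at most $r\le d$ and every integer $s\ge1$,*
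$$
\big\|\,\|PWP\|\,\big\|_{L_s}\le C\Big(1+\frac{r+s}q\Big)\{\min(r,q)+s\}^\gamma. \tag{S1}
$$
*Moreover, $\|PWP\|\le C\chi(r)+\xi$ for some $\xi\ge0$ with $\|\xi\|_{L_4}\le C/r$.*

*Proof.* Choose a $d\times r$ matrix $U$ with orthonormal columns whose span contains the range of $P$. Every $a\times b$ submatrix $Z'$ of $U^TZ$ satisfies the same moment assumption as $Z$. Using $1/4$-nets, $\|Z'\|$ is at most twice a maximum of $9^{a+b}$ variables $|x^TZ'y|$ with unit $x,y$. Taking moments of order $a+b+2s$ gives
$$
\big\|\,\|Z'\|\,\big\|_{L_{2s}}\le18L(a+b+2s)^{1/\alpha}.
$$

Put $w=\min(r,q)+s$. Cut the longer side of $U^TZ$ into at most $1+\max(r,q)/w$ pieces of length at most $w$. Each piece has $a+b+2s\le3w$, and $\|U^TZ\|^2$ is at most the sum of the squared norms of the pieces. Since $2/\alpha=1+\gamma$, Minkowski's inequality gives
$$
\big\|\,\|U^TZ\|^2\big\|_{L_s}\le C(r+q+s)w^\gamma .
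$$
This proves (S1).

Now take $s=4+\lceil12\log r\rceil$ and write $Q=\|PWP\|$. By (S1), $\|Q\|_{L_s}\le b_0:=C\chi(r)$, and $b_0\le Cr^2$. Put $\xi=Q1\{Q>eb_0\}$. Then
$$
\mathbb E\xi^4\le(eb_0)^{4-s}\,\mathbb EQ^s\le b_0^4r^{-12}\le Cr^{-4}.\qquad\square
$$

Set $(\beta,r_0)=(\gamma/2,1)$ if $\gamma>0$, and $(\beta,r_0)=(1/2,q)$ if $\gamma=0$. Let $\mathcal D$ be the set of positive semidefinite $d\times d$ matrices of trace one. For positive definite $\rho\in\mathcal D$, define
$$
H_\rho=I+\chi(d)(d\rho)^{-\beta}.
$$

**Lemma S2.** *There is a constant $C_1\ge1$ such that, for each fixed positive definite $\rho\in\mathcal D$, the variable $\xi=\max\{0,\lambda_{\max}(W-C_1H_\rho)\}$ satisfies $\|\xi\|_{L_4}\le C$.*

*Proof.* We first check that
$$
\chi(r)\le4\chi(d)(r/d)^{2\beta}\qquad(r_0\le r\le d). \tag{S2}
$$
For $r\ge q$, this follows from $\chi(r)\le2\chi(d)r/d$. The case $r<q$ occurs only if $\gamma>0$, and then $\chi(r)\le4r^\gamma$ and $\chi(d)\ge d^\gamma$.

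Order the eigenvectors of $\rho$ by decreasing eigenvalue. Let $\Pi_*$ project onto the first $\min(r_0,d)$ of them. For each $j\ge0$ with $r_j=2^jr_0<d$, let $\Pi_j$ project onto those with indices in $(r_j,2r_j]$.

On the range of $\Pi_j$ we have $\rho\le r_j^{-1}I$. Hence $H_\rho\ge\sum_jh_j\Pi_j$, where $h_j=\chi(d)(r_j/d)^\beta$. By (S2),
$$
\sum_j\chi(r_j)/h_j\le4\sum_j(r_j/d)^\beta\le C.
$$
Lemma S1 gives $\|\Pi_jW\Pi_j\|\le C\chi(r_j)+\xi_j$ with $\sum_j\|\xi_j\|_{L_4}\le C$. By (S1), $\xi_*=\|\Pi_*W\Pi_*\|$ also has bounded $L_4$ norm. For every $x$,
$$
\|W^{1/2}x\|\le\xi_*^{1/2}\|\Pi_*x\|+\sum_j\xi_j^{1/2}\|\Pi_jx\|+C\sum_j\chi(r_j)^{1/2}\|\Pi_jx\|.
$$
The Cauchy–Schwarz inequality now yields
$$
x^TWx\le2\Big(\xi_*+\sum_j\xi_j\Big)\|x\|^2+C\Big(\sum_j\frac{\chi(r_j)}{h_j}\Big)x^TH_\rho x.\qquad\square
$$

For symmetric $A$, define the potential
$$
\Phi(A)=\max_{\sigma\in\mathcal D}\{\operatorname{tr}(\sigma A)-\operatorname{tr}\omega(\sigma)\},\qquad \omega(x)=x\log x-\beta^{-1}\chi(d)d^{-\beta}x^{1-\beta}.
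$$
Since $\omega\le0$ on $[0,1]$, we have $\Phi(A)\ge\lambda_{\max}(A)$. Convexity of $\omega$ gives $\Phi(0)=\log d+\chi(d)/\beta\le CJ$.

**Lemma S3.** *The maximum defining $\Phi(A)$ is attained at a positive definite $\rho$. For $\sigma\in\mathcal D$ and $\Delta=\sigma^{1/2}-\rho^{1/2}$,*
$$
\operatorname{tr}(\sigma A)-\operatorname{tr}\omega(\sigma)\le\Phi(A)-\operatorname{tr}(\Delta H_\rho\Delta).
$$

*Proof.* The derivative $\omega'$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. Choose $z\in\mathbb R$ so that $\rho=(\omega')^{-1}(A-zI)$ has trace one. Let $(\rho_a,x_a)$ and $(\sigma_b,y_b)$ be orthonormal eigensystems of $\rho$ and $\sigma$. The objective at $\rho$ minus the objective at $\sigma$ equals
$$
\sum_{a,b}(x_a^Ty_b)^2\{\omega(\sigma_b)-\omega(\rho_a)-\omega'(\rho_a)(\sigma_b-\rho_a)\}. \tag{S3}
$$

For $x>0$ and $y\ge0$,
$$
y\log(y/x)-y+x\ge(\sqrt y-\sqrt x)^2,\qquad \beta x+(1-\beta)y-x^\beta y^{1-\beta}\ge\beta(\sqrt y-\sqrt x)^2 .
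$$
The first inequality follows from $\log t\le t-1$ at $t=\sqrt{x/y}$. The second is the refined Young inequality of Kittaneh & Manasrah (2010). It amounts to the weighted mean inequality $2\beta\sqrt{xy}+(1-2\beta)y\ge x^\beta y^{1-\beta}$.

The expression in braces in (S3) is therefore at least $\{1+\chi(d)(d\rho_a)^{-\beta}\}(\sqrt{\sigma_b}-\sqrt{\rho_a})^2$. Since $x_a^T\Delta y_b=(\sqrt{\sigma_b}-\sqrt{\rho_a})x_a^Ty_b$, the sum (S3) is at least $\operatorname{tr}(\Delta H_\rho\Delta)\ge0$. This proves both claims. $\square$

*Proof of Theorem 3.* Fix $A$, and take $\rho,\sigma,\Delta$ as in Lemma S3 and $\xi$ as in Lemma S2. Put $t^2=\operatorname{tr}(\Delta H_\rho\Delta)$. We have $\|\Delta\|_F^2\le\min(t^2,2)$ and $W\le C_1H_\rho+\xi I$, so
$$
\operatorname{tr}(\Delta W\Delta)\le\min\{(C_1+\xi)t^2,\ C_1t^2+\sqrt2\,\xi t\}.
$$
The identity $\sigma-\rho=\Delta\rho^{1/2}+\rho^{1/2}\Delta+\Delta^2$ gives
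$$
|\operatorname{tr}\{(\sigma-\rho)W\}|\le2\{\operatorname{tr}(\rho W)\operatorname{tr}(\Delta W\Delta)\}^{1/2}+\operatorname{tr}(\Delta W\Delta).
$$
The identity $\sigma-\rho=\Delta\sigma^{1/2}+\rho^{1/2}\Delta$ gives $|\operatorname{tr}\{(\sigma-\rho)\mathbb EW\}|\le2\|\mathbb EW\|t$. Thus
$$
|\operatorname{tr}\{(\sigma-\rho)(W-\mathbb EW)\}|\le C_1t^2+\zeta t,
$$
where
$$
\zeta=2\{(C_1+\xi)\operatorname{tr}(\rho W)\}^{1/2}+\sqrt2\,\xi+2\|\mathbb EW\|.
$$
By (S1) with $r=1$ and Minkowski's inequality, $\|\operatorname{tr}(\rho W)\|_{L_4}+\|\mathbb EW\|\le C$. Hence $\mathbb E\zeta^4\le C$, uniformly in $A$.

Let $0<\lambda\le1/(2C_1)$. Applying Lemma S3 and maximizing $\lambda\zeta t-t^2/2$ over $t$ gives
$$
\Phi\{A\pm\lambda(W-\mathbb EW)\}\le\Phi(A)\pm\lambda\operatorname{tr}\{\rho(W-\mathbb EW)\}+\lambda^2\zeta^2/2 .
$$
Start from $A=0$ and apply this successively to $W_i=Z_iZ_i^T/q$, conditioning on the earlier terms. Split each $\zeta_i^2$ into its bounded conditional mean and a centered remainder. We obtain
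$$
\lambda_{\max}\{\pm(\bar W-\mathbb E\bar W)\}\le\frac{CJ}{\lambda N}+C\lambda+\frac{M_\pm}N,
$$
where $M_\pm$ is a sum of $N$ martingale differences with bounded variances. Take $\lambda=\min\{1/(2C_1),\sqrt{J/N}\}$ and $\Xi=(|M_+|+|M_-|)/N$. $\square$

## S2. Proofs of Theorem 1 and Corollary 1

We may assume that $(u+\kappa)/n$ is below a small constant. Otherwise the claims are trivial, with $\mathcal A$ empty. In particular, $N\ge n/8$.

**Step 1: mode covariances.** Given the labels, the $Z_j$ are independent and centered, have covariance $\Sigma$, and satisfy (B3) with constant $\sqrt2L$. For $W=(Z_j)_{(m)}(Z_j)_{(m)}^T/p_{-m}$ we have $\|Wx\|^2\le\|W\|\,x^TWx$. Apply the Cauchy–Schwarz inequality and (S1) with $s=2$, for $r=p_m$ and for $r=1$. By independence,
$$
\mathbb E\|(\widehat\Psi_m-\Psi_m)x\|^2\le C\kappa_m\|x\|^2/n \tag{S4}
$$
for every fixed real vector $x$, and hence for every complex one.

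Fix a small constant $\epsilon\le1/8$, to be specified in Step 5, and let
$$
G=\{\max_m\|\widehat\Psi_m-\Psi_m\|\le\epsilon\tau\}.
$$
In every mode, $J\le C(\kappa+n_0)$. For large $C_0$, Theorem 3 and Markov's inequality give $\Pr(G^c)\le C/n$.

For normal errors and unit $x$, the variable $x^T\widehat\Psi_mx$ is the squared length of a centered normal vector in dimension $Np_{-m}$ with covariance at most $c_2I/(Np_{-m})$. Bernstein's inequality and a $1/4$-net of size $9^{p_m}$ give
$$
\mathbb E\|\widehat\Psi_m-\Psi_m\|^2\le C(\eta_m^2/n+\eta_m^4/n^2)\le C\eta_m^2/n.
$$
In that case (S4) holds with $\eta_m^2$ in place of $\kappa_m$, and $\Pr(G^c)\le C\nu_n$ without any condition involving $n_0$. That condition is not used again.

**Step 2: approximation.** Call an index *material* if the corresponding ordered eigenvalue of $\Psi_m$ belongs to $\mathcal S_m$. On $G$, Weyl's inequality shows that material and immaterial sample eigenvalues differ by at least $\delta-\tau/4>\tau$. Thus no block mixes the two types, and all material blocks are retained. The spectrum of $\widehat\Psi_m$ lies in $[0,c_2+\tau]$, so there are at most $C$ blocks. Consequently $V$ has $D\le Cu$ columns.

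Let $F$ be the indicator of the $\delta/2$-neighborhood of the material population eigenvalues, convolved with a fixed smooth density supported on $[-\delta/4,\delta/4]$. Then $F(\Psi_m)=P_m$. On $G$, the matrix $F(\widehat\Psi_m)$ is the projection onto the material sample blocks.

The neighborhood has bounded length. Therefore $F(y)=\int\check F(t)e^{ity}\,dt$ with $\int|t\check F(t)|\,dt\le C$. We use the standard Duhamel formula
$$
e^{it\widehat\Psi_m}-e^{it\Psi_m}=i\int_0^te^{i(t-s)\widehat\Psi_m}(\widehat\Psi_m-\Psi_m)e^{is\Psi_m}\,ds .
$$
The left factor in the integrand is unitary, and the right factor is unitary and deterministic. Minkowski's inequality and (S4) give
$$
\mathbb E\|\{F(\widehat\Psi_m)-P_m\}x\|^2\le C\kappa_m\|x\|^2/n. \tag{S5}
$$

Put $S=V^T\Sigma V$ and $b_k=S^{-1}V^T\Sigma\operatorname{vec}(B_k)$. Then $\|b_k\|\le C$, and $Vb_k$ is the projection of $\operatorname{vec}(B_k)$ onto the span of $V$ in the $\Sigma$ inner product. On $G$, it follows that
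$$
\|Vb_k-\operatorname{vec}(B_k)\|^2\le C\sum_m\|(I-V_mV_m^T)(B_k)_{(m)}\|_F^2\le C\sum_m\|\{F(\widehat\Psi_m)-P_m\}(B_k)_{(m)}\|_F^2 .
$$
Applying (S5) to each column gives
$$
\mathbb E\{\|Vb_k-\operatorname{vec}(B_k)\|^21_G\}\le C\kappa/n. \tag{S6}
$$

**Step 3: coefficients.** Condition on the first subsample and suppose that $G$ holds. In the second subsample, put $z_i=V^T\operatorname{vec}(X^i-\mu_{Y^i})$. Let $\bar z_k$ be their class means and $\widetilde S=\sum_iz_iz_i^T/n'$. Then $\widehat S=\widetilde S-\sum_l\widehat\pi_l\bar z_l\bar z_l^T$.

We use the following result of Oliveira (2016). Let $z_1,\dots,z_{n'}$ be i.i.d. in $\mathbb R^D$ with second moment matrix $S$, and suppose that $\{\mathbb E(v^Tz_1)^4\}^{1/2}\le h\,v^TSv$ for all $v$. Then, for $a\in(0,1)$ and an absolute constant $C$, with probability at least $1-a$,
$$
\widetilde S\ge\Big(1-Ch\sqrt{\{D+\log(2/a)\}/n'}\Big)S.
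$$
Here $h\le C$ by (B1) and (B3). Define
$$
G'=\{\widetilde S\ge3S/4\}\cap\bigcap_k\{\widehat\pi_k\ge\pi_k/2,\ \|\bar z_k\|^2\le c_1/4\}.
$$
Second and fourth moment calculations give
$$
\mathbb E(\widehat\pi_k-\pi_k)^2\le\frac Cn,\qquad \mathbb E\big[\|\bar z_k\|^21\{\widehat\pi_k\ge\pi_k/2\}\big]\le\frac{CD}n,\qquad \mathbb E\|(\widetilde S-S)b_k\|^2\le\frac{CD}n .
$$
Markov's inequality and Oliveira's result with $a=1/n$ show that $\Pr(G'^c)\le Cu/n$.

On $G'$ we have $\widehat S\ge c_1I/2$. Also, $\widehat b_k=V^T\operatorname{vec}(\widehat B_k)$ satisfies
$$
\widehat b_k-b_k=\widehat S^{-1}\Big\{\bar z_k-\bar z_1-(\widetilde S-S)b_k+\sum_l\widehat\pi_l\bar z_l\bar z_l^Tb_k\Big\}.
$$
Hence $\mathbb E\{\|\widehat b_k-b_k\|^21_{G'}\}\le Cu/n$. Furthermore,
$$
\widehat f_k(X)-f_k(X)=\log\frac{\widehat\pi_k\pi_1}{\widehat\pi_1\pi_k}+\Big\langle\widehat B_k-B_k,X-\frac{\mu_k+\mu_1}2\Big\rangle-\frac{\widehat b_k^T(\bar z_k+\bar z_1)}2,
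$$
and $|\widehat b_k^T\bar z_l|\le C\|\bar z_l\|+C\|\widehat b_k-b_k\|$ on $G'$.

Let $\mathbb E_X$ denote expectation over a new observation, and put
$$
\varepsilon_n^2=\max_k\big[\|\widehat B_k-B_k\|_F^2+\mathbb E_X\{\widehat f_k(X)-f_k(X)\}^2\big].
$$
Combining these bounds with (S6) and removing the conditioning gives
$$
\mathbb E(\varepsilon_n^21_{G\cap G'})+\Pr\{(G\cap G')^c\}\le C\nu_n. \tag{S7}
$$
This proves (i).

**Step 4: classification.** Under (B4), the posterior depends only on the normal variable $\mathbb P(X)$. The space $\mathcal S_M\otimes\cdots\otimes\mathcal S_1$ reduces $\Sigma$ and contains each $\operatorname{vec}(B_k)$. Thus $\Pr(Y=k\mid X)$ is proportional to $e^{f_k(X)}$.

Fix the training data in $G\cap G'$. For $k\ne l$, write $g=f_k-f_l$ and $h=\widehat f_k-\widehat f_l-g$. If the Bayes rule chooses $k$ and ours chooses $l$, then $0\le g\le|h|$, and the loss in posterior probability is at most $1-e^{-g}\le g$. Therefore
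$$
\widehat R-R\le\sum_{k\ne l}\mathbb E_X[|g|1\{|g|\le|h|\}]\le C\varepsilon_n .
$$

Now assume (B5) and condition on the class of the new observation. Then $g$ is normal, with variance at least $c$ and second moment at most $C$. Write $h=ag+h'$, where $a=\operatorname{cov}(h,g)/\operatorname{var}(g)$. We have $|a|\le C\varepsilon_n$ and $\mathbb E_Xh'^2\le C\varepsilon_n^2$.

The variable $h'$ is the sum of a linear function of $\mathbb Q(X)$ and an affine function of $\mathbb P(X)$ that is uncorrelated with $g$. By (B4), it is independent of $g$. If $|a|\le1/2$, the bounded density of $g$ gives
$$
\mathbb E_X[|g|1\{|g|\le|h|\}]\le\mathbb E_X[|g|1\{|g|\le2|h'|\}]\le C\,\mathbb E_Xh'^2\le C\varepsilon_n^2 .
$$
If $|a|>1/2$, then $\varepsilon_n\ge c$ and the same bound is trivial. Together with (S7), this proves (ii).

**Step 5: the envelope.** Summing (B6) over an eigenbasis of $\mathcal S_m$ shows that $u_m\le C$. On $G$, let $\widehat\Pi$ be a sample block projection, and let $\Pi$ be the population projection with the same indices. The other population eigenvalues are at distance at least $\tau/2$ from the interval spanned by the block. The Davis–Kahan theorem gives
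$$
\|\widehat\Pi-\Pi\|\le2\|\widehat\Psi_m-\Psi_m\|/\tau\le2\epsilon.
$$

Let $\mathcal A=G\cap G'\cap\{\varepsilon_n\le\epsilon\}$. By (S7), $\Pr(\mathcal A^c)\le C\nu_n$. On $\mathcal A$, the square root of the block score is within $C\epsilon$ of $\{\sum_k\|\Pi(B_k)_{(m)}\|_F^2\}^{1/2}$. This quantity is at least $\sqrt{c_5}$ for a material block and is zero otherwise.

For small $\epsilon$, exactly the material blocks are selected, so $\widehat P_m=F(\widehat\Psi_m)$. Projections of equal rank satisfy $\|\widehat P_m-P_m\|_F^2=2\|(\widehat P_m-P_m)P_m\|_F^2$. Part (iii) now follows from (S5), with $\eta_m^2$ in place of $\kappa_m$ for normal errors. $\square$

*Proof of Corollary 1.* The first case follows from Theorems 1 and 2. In the other two cases, $n_0\le\log p+\kappa$. If $\alpha<2$, we also have $\log p\le C\kappa$, because $\kappa_m\ge p_m^\gamma$. In both cases, $n<C_0n_0$ therefore implies $n\le C\kappa$. Then $\nu_n\ge c$ and the upper bound is trivial. $\square$

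## S3. Proof of Theorem 2

### S3.1 Reduction to Testing

Let $\mathcal V\subset\mathbb R^d$ be a finite set of at least eight unit vectors, with nonnegative inner products and mutual distances at least $\epsilon_0$. In each family below, $Y$ is uniform and $X$ is a fixed invertible linear function of a pair $(x,Z)$. Under the hypothesis $v\in\mathcal V$, the variable $Z$ is independent of $(x,Y)$, and
$$
x\mid(Y=k)\sim N(kv,\Lambda_v),\qquad\Lambda_v=\lambda vv^T+\lambda_0(I-vv^T),
$$
where $\lambda,\lambda_0\in[1/2,2]$ do not depend on $v$. The law of $Z$ may depend on $v$. The contribution of $(x,Y)$ to the Kullback–Leibler divergence between $v$ and $v'$ is at most $C\|v-v'\|^2$.

We reduce excess risk to testing, as in Cai & Zhang (2019). Here the new observation also carries information about $v$, and the reduction must account for this.

**Lemma S4.** *Suppose that all pairwise divergences for one observation are at most $\log|\mathcal V|/(12n)$. Then every test of $v$ has average error probability at least $1/2$. Every classifier has expected excess error at least $c\epsilon_0^2$ for some $v$.*

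*Proof.* Even with $n+1$ observations, Fano's inequality bounds the average error probability below by $1-1/6-\log2/\log8=1/2$.

Let $\mathcal E_v(\phi)$ be the excess error of a rule $\phi$ that depends only on $x$. We claim that
$$
\mathcal E_v(\phi)+\mathcal E_{v'}(\phi)\ge c\|v-v'\|^2. \tag{S8}
$$
The component of $x$ orthogonal to $v$ and $v'$ is independent of the rest, and has the same law in every class under both hypotheses. After conditioning on it, we may work in the plane spanned by $v$ and $v'$.

Let $\theta\in(0,\pi/2]$ be the angle between them, and consider the parallelogram
$$
\theta/4\le3/2-v^Tx\le\theta/2,\qquad\theta/4\le v'^Tx-3/2\le\theta/2 .
$$
Its area is $\theta^2/(16\sin\theta)\ge\theta/16$. It lies in a fixed bounded set, since its coordinate orthogonal to $v$ is at most $\{\theta+\tfrac32(1-\cos\theta)\}/\sin\theta$ in absolute value.

On this parallelogram, the class 1 density under $v$ exceeds every other class density by at least $c\theta$. The same holds for class 2 under $v'$. Every decision therefore incurs excess error density at least $c\theta$ under one of the hypotheses. Integration proves (S8).

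Given the training data and the $Z$ component of the new observation, any classifier is a rule $\widehat\phi$ depending only on $x$. Its expected excess error is $\mathbb E\,\mathcal E_v(\widehat\phi)$, because $Z$ is independent of $(x,Y)$. Choose $\widehat v\in\mathcal V$ to minimize $\mathcal E_{\widehat v}(\widehat\phi)$. By (S8), $\mathcal E_v(\widehat\phi)\ge c\epsilon_0^2$ whenever $\widehat v\ne v$. This test uses at most $n+1$ observations, which proves the lemma. $\square$

For $d\ge2$ and $\epsilon\le1/2$, take a maximal $\epsilon/8$-separated subset of the ball of radius $\epsilon$ in $\mathbb R^{d-1}$. Map it to the sphere by $w\mapsto(\sqrt{1-\|w\|^2},w)$. The resulting set $\mathcal V$ has at least $8^{d-1}$ elements, nonnegative inner products, and mutual distances in $[\epsilon/8,3\epsilon]$. If the divergence is at most $Cr\|v-v'\|^2$, Lemma S4 therefore applies with
$$
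\epsilon_0^2=c\min\{1,d/(nr)\}. \tag{S9}
$$

In each family below, $B_2$ is $v/\lambda$ padded with zeros. Choosing the nearest hypothesis to $\widehat B_2$ gives $\sup_v\mathbb E\mathcal L\ge c\epsilon_0^2$. The same argument applies to estimating $vv^T$, since $\|vv^T-v'v'^T\|_F\ge\|v-v'\|$.

### S3.2 The Term $u/n$

Since $\kappa\ge1$, we may assume that $u\ge2$. Take $X$ normal with $\Sigma_m=\operatorname{diag}(I_{u_m},I_{p_m-u_m}/2)$. Let $x$ be its leading $u_1\times\cdots\times u_M$ subtensor, and let $Z$ consist of the other entries, with mean zero. These distributions belong to $\mathcal F$, and (S9) applies with $d=u$, $r=1$ and $\lambda=\lambda_0=1$.

### S3.3 The Term $\kappa_m/n$

Take $m=1$ without loss of generality. Put $d=p_1$ and $q=p_{-1}-1$. For $l\ge2$, let $\Sigma_l=\operatorname{diag}(1,1/2,\dots,1/2)$, and set
$$
X_{(1)}=(x,Z)(\Sigma_M\otimes\cdots\otimes\Sigma_2)^{1/2},\qquad Z\in\mathbb R^{d\times q}. \tag{S10}
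$$
Suppose that $Z$ is centered, satisfies the moment bound in (B3) with an absolute constant, and has covariance $I_q\otimes\Lambda_v$ with $\lambda-\lambda_0\ge1/12$. Then $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_2\otimes\Lambda_v$.

Assumptions (B1)–(B5) then hold with $\mathcal S_1=\operatorname{span}(v)$ and $\mathcal S_l=\operatorname{span}(e_1)$ for $l\ge2$, and so does (B6) when $u=1$. Indeed, all eigengaps are at least $2^{1-M}/12$. The material coordinate $v^Tx$ is normal in each class and independent of the other coordinates, whose law does not depend on the class.

It remains to construct such a $Z$ that reveals little about $v$. Put
$$
s=\min(d,q),\qquad r=\lceil s^{1-\gamma}/2\rceil,\qquad \Omega=I_d+vv^T,
$$
so that $s^{1-\gamma}/2\le r\le s^{1-\gamma}$. Let $A$ be a $d\times r$ matrix with independent $N(0,\Omega)$ columns.

*Case $q<d$.* Let $O$ be an independent, uniformly distributed $q\times r$ matrix with orthonormal columns, and put $Z=\sqrt{q/r}\,AO^T$. Given $O$, the variable $\langle T,Z\rangle$ is centered normal with variance
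$$
\varsigma^2=(s/r)\|\Omega^{1/2}TO\|_F^2.
$$
Averaging over $O$ gives the required covariance, with $\lambda=2$ and $\lambda_0=1$.

*Case $q\ge d$.* Let $P_A$ project onto the span of $A$. This subspace has the matrix angular central Gaussian law of Chikuse (1990). Put $Z=\sqrt{d/r}\,P_AG$, where $G$ is an independent standard normal $d\times q$ matrix.

Let $O$ be an orthonormal basis of the uniformly distributed span of $\Omega^{-1/2}A$. Then
$$
P_A=\Omega^{1/2}O(O^T\Omega O)^{-1}O^T\Omega^{1/2},\qquad I\le O^T\Omega O\le2I. \tag{S11}
$$
Given $A$, the variable $\langle T,Z\rangle$ is centered normal with variance
$$
\varsigma^2=(d/r)\|P_AT\|_F^2\le(s/r)\|O^T\Omega^{1/2}T\|_F^2.
$$

The covariance of $Z$ is $I_q\otimes(d/r)\mathbb EP_A$. By orthogonal invariance, $(d/r)\mathbb EP_A$ has the form $\Lambda_v$, and its trace is $d$. With $h=\|O^Tv\|^2$, equation (S11) gives
$$
v^TP_Av=\frac{2h}{1+h}\in\Big[h+\frac{h(1-h)}2,\ 2h\Big].
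$$
Here $\mathbb Eh=r/d$ and $\mathbb Eh(1-h)=r(d-r)/\{d(d+2)\}$. Since $r\le\lceil d/2\rceil\le2d/3$, we obtain $13/12\le\lambda\le2$. The trace gives $\lambda_0\le1$, and (S11) gives $\lambda_0\ge1/2$.

*Tails.* In both cases, $OO^T$ is a uniform rank-$r$ projection in $\mathbb R^s$. For a unit vector $w$ and an integer $j\ge1$, the beta moment formula gives
$$
\mathbb E\|O^Tw\|^{2j}=\prod_{i=0}^{j-1}\frac{r+2i}{s+2i}\le\min\Big(1,\frac{r+2j}s\Big)^j .
$$
Apply Minkowski's inequality over the rows or columns of $\Omega^{1/2}T$. Since $\min(s,j)\le s^{1-\gamma}j^\gamma\le2rj^\gamma$, we get
$$
\|\varsigma^2\|_{L_j}\le2\|T\|_F^2\{1+2\min(s,j)/r\}\le10j^\gamma\|T\|_F^2 .
$$
Therefore $\|\langle T,Z\rangle\|_{L_{2j}}\le Cj^{(1+\gamma)/2}\|T\|_F=Cj^{1/\alpha}\|T\|_F$, as required.

*Information.* In both cases, $Z$ is obtained from $A$ by a randomization that does not involve $v$. By the data processing inequality, its divergence is at most that of $A$, namely
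$$
r\{1-(v^Tv')^2\}/4\le r\|v-v'\|^2/4 .
$$
Finally,
$$
d/r\ge p_1/\min(p_1,p_{-1})^{1-\gamma}\ge\kappa_1/2 .
$$
Thus (S9) gives the lower bound $c\min(1,\kappa_1/n)$. This proves (iii). Taking the maximum over the modes and the family of Section S3.2 proves (i).

### S3.4 The Logarithmic Sample Size

Use (S10) with mode 1 the longest, so that $\log d\ge M^{-1}\log p$. Take $\mathcal V=\{e_1,\dots,e_d\}$. Under $v=e_j$, let $Z=\operatorname{diag}(a_1,\dots,a_d)^{1/2}G$, with $G$ standard normal. The $a_i\in\{1,2\}$ are independent of each other and of $G$, with $\Pr(a_j=2)=3/4$ and $\Pr(a_i=2)=1/2$ for $i\ne j$.

Given the $a_i$, the variable $\langle T,Z\rangle$ is centered normal with variance at most $2\|T\|_F^2$. Hence (B3) holds for every $\alpha\le2$. The covariance has the required form, with $\lambda=7/4$ and $\lambda_0=3/2$.

Two hypotheses differ in the laws of only two of the $a_i$, so all pairwise divergences are bounded by a constant. If $1\le n\le c\log p$ with $c$ small, then $d\ge8$ and Lemma S4 applies with $\epsilon_0=\sqrt2$. This proves (ii). $\square$

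## S4. Proof of Proposition 1

Under normality, the eigenvectors $v_1,\dots,v_d$ of the pooled mode-1 covariance are independent of $D=\bar X_2-\bar X_1$. DATE-D maximizes $\|D^Tv_j\|$ over $j$. Given the eigenvectors,
$$
D^Tv_j=(v_j^Te_1)e_1+2n^{-1/2}(v_j^T\Sigma_1v_j)^{1/2}\,\Sigma_2^{1/2}g_j,
$$
where each $g_j$ is standard normal. Gaussian concentration and a union bound give
$$
\max_j\big|\,\|\Sigma_2^{1/2}g_j\|-\sqrt d\,\big|=O_P(\sqrt{\log d}).
$$
Since $n/d\to0$, it follows that, uniformly in $j$,
$$
\frac n{4d}\|D^Tv_j\|^2=1-\frac{(v_j^Te_1)^2}2+o_P(1).
$$
Some $j$ has $(v_j^Te_1)^2\le1/d$. The maximizer must therefore satisfy $(\widehat v^Te_1)^2=o_P(1)$. $\square$
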